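# Consistent variable selection at the minimax signal strength for high-dimensional multivariate linear regression with heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of explanatory variables in a multivariate linear regression with $n$ observations, $p$ responses, $k$ explanatory variables and an unknown covariance matrix, where $\limsup (p+k)/n<1$. The standardized errors are independent and have bounded $q$-th moments for some $q>2$. We show that the smallest non-centrality parameter allowing consistent selection for every design is of order $\sqrt{p\log 2k}+(kp)^{2/q}$. For $q>4$, the kick-one-out method with a generalized $C_p$ criterion attains this order. For $q<4$, with $p$ and $k$ proportional to $n$, every common threshold for the kick-one-out statistics misses it by a power of $n$. We close that gap with a statistic computed by linear programming. If the components of an error vector may be dependent, and its one-dimensional projections have bounded densities and $q$-th moments, the optimal order is $pk^{2/q}$.

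## 1 Introduction

Multivariate linear regression relates an $n\times p$ response matrix $Y$ to a non-stochastic $n\times k$ matrix $X$ of rank $k$ by

$$Y=X\Theta+\mathcal E\Sigma^{1/2}.\tag{1}$$

The coefficient matrix $\Theta$ and the positive definite matrix $\Sigma$ are unknown. The rows of $\mathcal E$ are independent, with mean zero and covariance matrix $I_p$. Let $\omega=\{1,\dots,k\}$, let $j_*\subset\omega$ be the possibly empty set of nonzero rows of $\Theta$, and let $k_*=\#j_*$. A method $\hat j$ is *consistent* if $P(\hat j=j_*)\to1$. We put $m=n-k$ and $N=n-p-k+1$, and use the high-dimensional (HD) framework

$$n\to\infty,\qquad \limsup\,(p+k)/n<1 .$$

The method of Zhao *et al.* (1986) and Nishii *et al.* (1988) keeps a variable if deleting it from the full model increases a selection criterion. It is called the ZKB or kick-one-out method. Oda and Yanagihara (2019, Theorem 3.1) proved its consistency in the HD framework for a class of generalized $C_p$ ($GC_p$) criteria. They allow any design, but require normal errors and non-centrality parameters of order at least $n$. The journal version of their paper also assumes normality.

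Bai *et al.* (2018, 2023) replaced normality by i.i.d. errors with a finite fourth moment. They proved strong consistency when $p$ is proportional to $n$, again for signals of order at least $n$. These are the closest results for non-normal errors that we know. Lounici *et al.* (2011) analyzed the group Lasso under fourth moments, with independent responses and conditions on the design. For weak signals, Butucea *et al.* (2023) obtained necessary and sufficient conditions for group selection in a normal means model with known variance.

This paper determines how weak the signal can be without normality. Define

$$\rho=\sqrt{p\log 2k}+(kp)^{2/q}.\tag{2}$$

For independent errors with bounded $q$-th moments, we prove the following in the HD framework.

- For every $q>2$, a polynomial-time method whose tuning depends on $q$ is consistent for all $X$, $\Sigma$ and $k_*$ at any prescribed signal level of larger order than $\rho$.
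- For $q>4$, this is the ZKB method with a $GC_p$ criterion. Its consistency extends to cases with $(p+k)/n\to1$, provided $N$ is not too small.
- There is a design for which no method is consistent at the level $\rho/2$.
- For $q<4$ and $p\asymp k\asymp n$, we have $\rho\asymp n^{4/q}$. In the worst case the ZKB method needs a signal of order at least $n^{8/q-1}$, whatever its penalty.

Several tools come from earlier work. We use the step-down decomposition of Roy (1958) and treat it as a martingale, as is done for random determinants (Nguyen and Vu, 2014). The new statistic is a minimum sup-norm representation in the sense of Kashin (1977) and Lyubarskii and Vershynin (2010), and is related to the zonoid depth of Koshevoy and Mosler (1997). Its analysis separates sparse from spread vectors, following Litvak *et al.* (2005). Hiding a signal among heavy-tailed errors is a known device for lower bounds; see Comminges *et al.* (2021).

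Section 2 gives the notation and the assumption on the errors. Section 3 defines the method and states its consistency, its optimality and an extension. Section 4 compares signal strengths. All proofs are in the Appendix.

## 2 Preliminaries

Let $P_j$ be the projection onto the span of the columns of $X$ indexed by $j$, and let $Q=I_n-P_\omega$. The $GC_p$ criterion with penalty $\alpha$ is

$$GC_p(j)=m\,\mathrm{tr}\{Y'(I_n-P_j)Y(Y'QY)^{-1}\}+\alpha p\,\#j .$$

Write $P_\omega-P_{\omega\setminus\{\ell\}}=a_\ell a_\ell'$ with a unit vector $a_\ell$, and put

$$\mu_\ell=\Sigma^{-1/2}\Theta'X'a_\ell,\qquad \delta_\ell=\|\mu_\ell\|^2,\qquad h_\ell=\mathcal E'a_\ell+\mu_\ell,\qquad W=\mathcal E'Q\mathcal E .$$

The number $\delta_\ell$ is the non-centrality parameter used by Oda and Yanagihara (2019). It vanishes exactly when $\ell\notin j_*$. We call $\delta_{\min}=\min_{\ell\in j_*}\delta_\ell$ the *signal strength*, with $\min\emptyset=\infty$. We have

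$$GC_p(\omega\setminus\{\ell\})-GC_p(\omega)=mK_\ell-p\alpha,\qquad K_\ell=h_\ell'W^{-1}h_\ell .\tag{3}$$

If $W$ is singular, we set $K_\ell=\infty$.

Fix $q>2$ and $B<\infty$.

**Assumption I.** The entries $e_{it}$ of $\mathcal E$ are independent, with $Ee_{it}=0$, $Ee_{it}^2=1$ and $E|e_{it}|^q\le B$.

The entries need not be identically distributed. Their laws, as well as $X$, $\Theta$ and $\Sigma$, may change arbitrarily with $n$. Hence our consistency statements are uniform over all models satisfying their assumptions.

The columns of $\mathcal E$ are denoted by $e_1,\dots,e_p$ and its rows by $\varepsilon_1',\dots,\varepsilon_n'$. In the HD framework we fix $c_0>0$ with $N\ge c_0n$ for large $n$. Positive constants $c$ and $C$ depend only on $q$, $B$ and, in that framework, $c_0$.

## 3 Main Results

### 3.1 Proposed Selection Method

The statistic in (3) solves a minimum norm problem:

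$$K_\ell=\min\{\|z\|^2 : X'z=0,\ Y'z=Y'a_\ell\}.$$

One very large error allows the constraint to be met cheaply by a vector $z$ concentrated near that observation. This can hide a true variable. To remove the advantage of concentrated vectors, we change the norm:

$$L_\ell=n^2\min\{\|z\|_\infty^2 : X'z=0,\ Y'z=Y'a_\ell\}.\tag{4}$$

Like $K_\ell$, this statistic is invariant under nonsingular linear transformations of the responses. It is obtained from one linear program in $n+1$ variables.

**Definition 3.1.** *For $\tau>0$, let*

$$\hat j_K=\{\ell\in\omega: NK_\ell-p>\tau\},\qquad \hat j_L=\{\ell\in\omega: L_\ell>\tau\}.$$

*The proposed method is $\hat j=\hat j_K$ if $q>4$ or $\tau\rho\le p^2$, and $\hat j=\hat j_L$ otherwise.*

By (3), $\hat j_K$ is the ZKB method using the $GC_p$ criterion with $\alpha=m(p+\tau)/(pN)$.

### 3.2 Consistency of Proposed Selection Method

We begin with $\hat j_K$. To include cases outside the HD framework, put

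$$p_0=\min(p,N),\qquad \rho_0=\sqrt{p_0\log 2k}+(kp_0)^{2/q}.$$

In the HD framework, both $\rho_0$ and $m\rho_0/N$ have the same order as $\rho$. The following theorem is proved in Appendix A.

**Theorem 3.1.** *Suppose that Assumption I holds, $N\ge1$, $\rho_0/N\to0$ and $N\tau/(m\rho_0)\to\infty$. Suppose also that one of the following holds:*

*(a) $q>4$;*

*(b) $2<q\le4$, the HD framework holds, and $\min(k_*,p)=o(n^{q/2-1})$.*

*Then*

$$\max_{\ell\in\omega}\frac{|NK_\ell-p-\delta_\ell|}{\tau+\delta_\ell}\to0\quad\text{in probability}.\tag{5}$$

*Consequently, $P(\hat j_K=j_*)$ tends to $1$ if $\liminf\delta_{\min}/\tau>1$, and to $0$ if $\limsup\delta_{\min}/\tau<1$.*

This contains Theorem 3.1 of Oda and Yanagihara (2019). Their penalties have the form $\alpha=m/(N-2)+\beta$, where $\sqrt p\,\beta/k^{1/(2r_1)}\to\infty$ for some $r_1\in\mathbb N$, and they satisfy $p\beta=o(n)$. For these penalties $\tau\asymp p\beta$. Moreover, $\rho\le Ck^{1/(2r_1)}\sqrt p$ whenever $q\ge4r_1$. Thus normality can be replaced by Assumption I with any $q>4$ such that $q\ge 4r_1$. Their condition $\inf\delta_{\min}/n>0$ can be replaced by $\delta_{\min}/(p\beta)\to\infty$.

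Case (a) also allows $(p+k)/n\to1$. For example, if $p\asymp k\asymp n$, the condition $\rho_0/N\to0$ means $N/n^{2/(q-2)}\to\infty$.

Next we consider $L_\ell$. If $\Sigma$ were known, a natural statistic would be $\|h_\ell\|^2=a_\ell'Y\Sigma^{-1}Y'a_\ell$. The next lemma, proved in Appendix B, shows that $L_\ell$ reproduces it up to constants.

**Lemma 3.1.** *Suppose that Assumption I holds in the HD framework. Then, with probability tending to one,*

$$\|h_\ell\|^2/16\le L_\ell\le C\|h_\ell\|^2\quad\text{for all }\ell\in\omega .$$

Together these results give the main theorem, proved in Appendix C. It places no restriction on $X$, $\Sigma$ or $k_*$.

**Theorem 3.2.** *Suppose that Assumption I holds for some $q>2$ in the HD framework. If $\tau/\rho\to\infty$ and $\liminf\delta_{\min}/\tau>16$, then $\hat j$ is consistent.*

### 3.3 Optimality of Proposed Selection Method

Let $X_0=(I_k,O)'$. This design also appears in the simulations of Bai *et al.* (2023). In all lower bounds we assume $B\ge B_q$, where $B_q$ is a sufficiently large constant depending only on $q$. For $\delta>0$, define

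$$\mathcal R(\delta)=\sup_X\ \inf_{\tilde j}\ \sup P(\tilde j\ne j_*).$$

The infimum is over all selection methods. The inner supremum is over all models (1) satisfying Assumption I and $\delta_{\min}\ge\delta$. The next theorem is proved in Appendix D.

**Theorem 3.3.** *In the HD framework, the following statements hold.*

*(i) If $\delta/\rho\to\infty$, then $\mathcal R(\delta)\to0$.*

*(ii) For all $\delta$, we have $\mathcal R(\delta)\ge\frac18\min(1,kp\,\delta^{-q/2})$. If $\delta\le\rho/2$, then $\mathcal R(\delta)\ge1/8$.*

*(iii) Let $X=X_0$, $\liminf k/n>0$ and $\delta=O((kp)^{2/q})$. Suppose that a method is consistent whenever $\Theta=O$ and Assumption I holds. Then it is inconsistent for some sequence of normal models with $\delta_{\min}\ge\delta$.*

Thus $\rho$ is the minimax order of the signal strength. By (iii), the dependence of the tuning on $q$ cannot be removed in general.

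The statistic $L_\ell$ cannot be replaced by a better choice of penalty, as the next theorem shows. Its proof is in Appendix E.

**Theorem 3.4.** *In the HD framework, let $2<q<4$, $p\asymp k\asymp n$, $X=X_0$ and $\delta=o(n^{8/q-1})$. There are models satisfying Assumption I, with i.i.d. errors and $\delta_{\min}=\delta$, such that*

$$\liminf_{n\to\infty} P\Big(\min_{\ell\in j_*}K_\ell<\max_{\ell\notin j_*}K_\ell\Big)>0 .$$

In these models, no rule that compares all $K_\ell$ with a common threshold is consistent, even if the threshold depends on the data. This covers the ZKB methods based on the AIC, BIC and $GC_p$, and the bootstrap rule of Bai *et al.* (2023).

### 3.4 Extension to Dependent Error Components

Assumption I excludes, for example, multivariate $t$ errors. The method $\hat j_L$ also works under the following alternative.

**Assumption D.** The rows $\varepsilon_i$ are independent, with mean zero and covariance matrix $I_p$. For every unit vector $u$, the variable $u'\varepsilon_i$ has a density bounded by $B$, and $E|u'\varepsilon_i|^q\le B$.

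Define $\mathcal R_D(\delta)$ like $\mathcal R(\delta)$, with Assumption D in place of Assumption I. The following theorem, proved in Appendix F, shows that the minimax order is now $pk^{2/q}$.

**Theorem 3.5.** *In the HD framework, the following statements hold for every $q>2$.*

*(i) Under Assumption D, $\hat j_L$ is consistent if $\tau/(pk^{2/q})\to\infty$ and $\liminf\delta_{\min}/\tau>16$.*

*(ii) For $B\ge B_q$, we have $\mathcal R_D(\delta)\to0$ if and only if $\delta/(pk^{2/q})\to\infty$.*

## 4 Comparison of signal strengths

Table 1 specializes the results to $p\asymp k\asymp n$. The theorems of Oda and Yanagihara (2019) and Bai *et al.* (2023) require a signal of order $n$, under normality and under a fourth moment, respectively.

Table 1: Minimax order of $\delta_{\min}$ in the HD framework when $p\asymp k\asymp n$

| Errors | Minimax order | Attained by |
|---|---|---|
| Assumption I, $q\ge8$ | $\sqrt{n\log n}$ | $\hat j_K$ |
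| Assumption I, $4<q<8$ | $n^{4/q}$ | $\hat j_K$ |
| Assumption I, $2<q\le4$ | $n^{4/q}$ | $\hat j_L$ |
| Assumption D, $q>2$ | $n^{1+2/q}$ | $\hat j_L$ |

For general $p$ and $k$, Theorem 3.3 shows that a signal of order $n$ permits uniformly consistent selection if and only if $kp=o(n^{q/2})$.

These orders refer to the worst design and the worst error law, and a particular design or law may allow weaker signals. For instance, Bai *et al.* (2023) fix one law with four moments and obtain almost sure consistency at $\delta_{\min}\asymp n$, which our uniform results do not imply. We make no claim of optimality when $(p+k)/n\to1$.

# Appendix

We use two inequalities for martingale differences $\xi_t$, where $E_{t-1}$ denotes conditional expectation given the past. For $1\le r\le2$, von Bahr and Esseen (1965) give

$$E\Big|\sum\xi_t\Big|^r\le2\sum E|\xi_t|^r .\tag{M1}$$

For $r>2$, suppose that $\sum E_{t-1}\xi_t^2\le V$ and $\sum E_{t-1}|\xi_t|^r\le U$ for constants $V$ and $U$. The Fuk–Nagaev inequality (Rio, 2017) gives

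$$P\Big(\Big|\sum\xi_t\Big|>C_r\big\{\sqrt{V\log z}+(Uz)^{1/r}\big\}\Big)\le 2/z\qquad(z>1).\tag{M2}$$

For the Rosenthal, Efron–Stein, symmetrization and contraction inequalities, see Boucheron *et al.* (2013).

## A Proof of Theorem 3.1

We need two lemmas, which are proved in Appendices G and H. In both, $x\in\mathbb R^n$ has independent coordinates with mean zero, variance one and $q$-th absolute moments at most $C$. Also, $R$ is a nonrandom orthogonal projection of rank $r\ge1$. By Rosenthal's inequality, $E|v'x|^q\le C\|v\|^q$ for every nonrandom $v$.

**Lemma A.1.** *If $r\ge c_0n/2$, then $P(x'Rx<r/2)\le Ce^{-cn}$.*

**Lemma A.2.** *Suppose that $q>4$ or $r\ge c_0n$. Let $\bar q=\min(q,4)$ and $\gamma=\min\{r/(x'Rx),2\}$. For every unit vector $v$ and every $\eta>0$,*

$$E\big[\{1+(v'x)^2\}|\gamma-1|\big]\le Cr^{2/\bar q-1},\tag{A.1}$$

$$P(|x'Rx/r-1|>\eta)\le C_\eta\max(r^{-q/4},r^{1-q/2}).\tag{A.2}$$

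*Step 1: a telescoping identity.* Fix $\ell$ and omit it from the notation, so that $\mu_t$ is the $t$-th coordinate of $\mu_\ell$. Let

$$\mathcal E_t=(e_1,\dots,e_t),\qquad W_t=\mathcal E_t'Q\mathcal E_t,\qquad m_t=m-t+1 .$$

Let $h^{(t)}$ consist of the first $t$ coordinates of $h_\ell$. Put $K^{(t)}=h^{(t)\prime}W_t^{-1}h^{(t)}$ and $K^{(0)}=0$. Define

$$R_t=Q-Q\mathcal E_{t-1}W_{t-1}^{-1}\mathcal E_{t-1}'Q,\qquad w_t=a-Q\mathcal E_{t-1}W_{t-1}^{-1}h^{(t-1)},$$

with $R_1=Q$ and $w_1=a$. If $W_{t-1}$ is singular, take instead $w_t=a$ and let $R_t$ be a fixed projection of rank $m_t$. In all cases $R_t$ is a projection of rank $m_t$, and $(R_t,w_t)$ depends only on $e_1,\dots,e_{t-1}$.

Let $d_t=e_t'R_te_t$ and $\gamma_t=\min(m_t/d_t,2)$. These do not depend on $\ell$. Consider the event

$$\Omega=\{d_t\ge m_t/2\text{ for all }t\le p\}.$$

Note that $N\to\infty$, because $\rho_0\ge1$. In case (a), (A.2) and $\sum_tm_t^{-q/4}\le CN^{1-q/4}$ give

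$$\max_t|d_t/m_t-1|=o_p(1).\tag{A.3}$$

In case (b), Lemma A.1 gives $P(\Omega^c)\le Cpe^{-cn}$. Thus $P(\Omega)\to1$ in both cases.

On $\Omega$, induction shows that every $W_t$ is nonsingular, since $d_t$ is the Schur complement of $W_{t-1}$ in $W_t$. The relation $Qa=0$ and the block inverse formula give

$$\|w_t\|^2=1+K^{(t-1)},\qquad K^{(t)}-K^{(t-1)}=(w_t'e_t+\mu_t)^2/d_t .$$

Because $m_{t-1}=m_t+1$, it follows that on $\Omega$, for every $s\le p$,

$$m_s(1+K^{(s)})=m+1+\sum_{t\le s}\big\{\gamma_t(w_t'e_t+\mu_t)^2-\|w_t\|^2\big\}.\tag{A.4}$$

*Step 2: two stopped sums.* Let $\Gamma=2(m+1+\delta_\ell)$. Let $\iota_t$ be the indicator that $m_{s-1}\|w_s\|^2\le\Gamma$ for all $s\le t$, so that $\iota_1=1$. Put

$$v_t=\iota_t\sqrt{N/\Gamma}\,w_t,\qquad b_t=N/m_t,\qquad \phi_t=\mu_t/\sqrt{\delta_\ell},$$

with $\phi_t=0$ if $\delta_\ell=0$. Then $v_t$ is predictable, $\|v_t\|^2\le b_t\le1$ and $\sum\phi_t^2\le1$. For each fixed $r>1$, we also have $\sum_tb_t^r\le C_rp_0$. Define

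$$S_\ell=\sum_{t\le p}\{\gamma_t(v_t'e_t)^2-\|v_t\|^2\},\qquad T_\ell=\sum_{t\le p}\phi_t\gamma_tv_t'e_t .$$

We claim that

$$\max_\ell|S_\ell|=O_p(\rho_0),\qquad \max_\ell|T_\ell|=O_p(\sqrt{\rho_0}).\tag{A.5}$$

Let $\lambda_t=m_t^{2/\bar q-1}\le1$. By (A.1), the absolute conditional means of the terms of $S_\ell$ sum to at most

$$C\sum b_t\lambda_t=CN^{2/\bar q-1}\sum b_t^{2-2/\bar q}\le Cp_0^{2/\bar q}\le C\rho_0 .$$

For $T_\ell$, the corresponding bound is

$$C\sum|\phi_t|\sqrt{b_t}\,\lambda_t\le C\Big(\sum b_t\lambda_t\Big)^{1/2}\le C\sqrt{\rho_0}.$$

Now subtract the conditional means. The centered terms of $S_\ell$ have conditional $(q/2)$-th absolute moments summing to at most $Cp_0$. If $q\le4$, then (M1), Markov's inequality and a union bound show that the largest centered sum is $O_p((kp_0)^{2/q})$. If $q>4$, the conditional variances also sum to at most $Cp_0$. Applying (M2) with $r=q/2$ and $z=Ak$, for a large constant $A$, gives $O_p(\rho_0)$.

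For $T_\ell$, apply (M2) with $r=q$, $V=U=C$ and $z=Ak$. The largest centered sum is $O_p(k^{1/q})$, and $k^{1/q}\le\sqrt{\rho_0}$. This proves (A.5).

*Step 3: the signal term.* We claim that

$$\max_{\ell}\sum_t\phi_t^2|\gamma_t-1|=o_p(1).\tag{A.6}$$

In case (a), this follows from (A.3). In case (b), fix $\eta>0$ and call $t$ bad if $|\gamma_t-1|>\eta$. By (A.2), each $t$ is bad with probability at most $C_\eta n^{1-q/2}$.

Consider the event that $\sum_{t\text{ bad}}\phi_t^2>\eta$ for some $\ell\in j_*$. A union bound over $t$ shows that its probability is at most $C_\eta pn^{1-q/2}$. Markov's inequality and a union bound over $\ell$ give the second bound $C_\eta k_*n^{1-q/2}/\eta$. The smaller of the two tends to zero. Outside this event, each sum in (A.6) is at most $2\eta$, because $|\gamma_t-1|\le1$.

*Step 4: removal of the stopping.* Let $\tau_0=\min(\tau,m)$. The assumptions imply $\Gamma\rho_0/N=o(\tau_0+\delta_\ell)$ uniformly in $\ell$. Let $s$ be the last $t\le p$ with $\iota_t=1$. By (A.4)–(A.6), on $\Omega$ and uniformly in $\ell$,

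$$\begin{aligned}m_s(1+K^{(s)})&=m+1+\frac\Gamma NS_\ell+2\sqrt{\frac{\Gamma\delta_\ell}N}\,T_\ell+\sum_{t\le s}\gamma_t\mu_t^2\\&=m+1+\sum_{t\le s}\mu_t^2+o_p(\tau_0+\delta_\ell).\end{aligned}$$

With probability tending to one, the right side is less than $\Gamma$ for every $\ell$. If $s<p$, the left side equals $m_s\|w_{s+1}\|^2$. We would then have $\iota_{s+1}=1$, a contradiction. Hence $s=p$.

Since $m_p=N$ and $m+1-N=p$, the last display is (5). The statements on $\hat j_K$ follow by comparing $NK_\ell-p$ with $\tau$. □

## B Proof of Lemma 3.1

The constraints in (4) are equivalent to $X'z=0$ and $\mathcal E'z=h_\ell$. By linear programming duality, the compact convex set

$$\mathcal Z=\{\mathcal E'z: X'z=0,\ \|z\|_\infty\le1\}$$

has the support function

$$f(u)=\min_{b\in\mathbb R^k}\|\mathcal Eu-Xb\|_1 .$$

We show that, with probability tending to one,

$$cn\le f(u)\le4n\quad\text{for all unit vectors }u.\tag{B.1}$$

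Then $\mathcal Z$ lies between the centered Euclidean balls of radii $cn$ and $4n$, which proves the lemma. We use throughout that $E|\varepsilon_i'u|^q\le C$ for unit vectors $u$.

*Step 1: the upper bound.* Let $F=\sup_{\|u\|=1}\sum_i|\varepsilon_i'u|$. With independent random signs $s_i$, symmetrization and contraction give

$$EF\le n+2E\Big\|\sum_i s_i\varepsilon_i\Big\|\le n+2\sqrt{np}\le3n .$$

Let $u_*$ be a maximizer, and let $F_i$ be the supremum with row $i$ omitted. Then $0\le F-F_i\le|\varepsilon_i'u_*|$. The Efron–Stein inequality and the bound $E\|\varepsilon_i\|^q\le Cp^{q/2}$ yield

$$\mathrm{Var}\,F\le E\big[F\max_i\|\varepsilon_i\|\big]\le(9n^2+\mathrm{Var}\,F)^{1/2}\,Cn^{1/q}\sqrt p .$$

As $q>2$, this implies $\mathrm{Var}\,F=o(n^2)$. Hence $P(F\le4n)\to1$. On this event, the seminorm $f$ satisfies the upper bound in (B.1) and is $4n$-Lipschitz.

*Step 2: a lower bound for one vector.* Let $0<\eta\le c_0/4$. For a set $I$ of $\lceil\eta n\rceil$ rows, let $Q_I$ be the projection onto

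$$\{z: X'z=0,\ z_i=0\text{ for }i\in I\}.$$

Its rank is at least $m-\lceil\eta n\rceil\ge p+c_0n/2$ for large $n$.

Given $y=\mathcal Eu-Xb$, let $I$ index its $\lceil\eta n\rceil$ largest coordinates in absolute value. The remaining coordinates are bounded by $\|y\|_1/(\eta n)$. Therefore

$$\|Q_I\mathcal Eu\|^2=\|Q_Iy\|^2\le\sum_{i\notin I}y_i^2\le\|y\|_1^2/(\eta n),$$

and so

$$f(u)\ge\sqrt{\eta n}\,\min_I\|Q_I\mathcal Eu\|.\tag{B.2}$$

Apply Lemma A.1 to $x=\mathcal Eu$. Its constants do not depend on $\eta$, so we can fix $\eta$ such that the number of sets $I$ is at most $e^{cn/2}$. We obtain a constant $c_1\in(0,1)$ for which

$$P(f(u)<c_1n)\le Ce^{-c_1n}\quad\text{for each unit vector }u.\tag{B.3}$$

*Step 3: nearly sparse vectors.* Let $\mathcal S$ be the set of unit vectors with at most $\lfloor\kappa n\rfloor$ nonzero coordinates. For a sufficiently small constant $\kappa>0$, it has a $(c_1/16)$-net of size at most

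$$\binom{n}{\lfloor\kappa n\rfloor}(48/c_1)^{\kappa n}\le e^{c_1n/2}.$$

Apply (B.3) to the net and use the Lipschitz bound. With probability tending to one, $f(u)\ge c_1n/2$ for every unit vector within distance $c_1/16$ of $\mathcal S$.

*Step 4: the remaining vectors.* Let $u$ be a unit vector farther than $c_1/16$ from $\mathcal S$. Let $u^\circ$ be obtained by setting to zero its $\lfloor\kappa n\rfloor$ largest coordinates in absolute value. Then

$$\|u^\circ\|\ge c_1/32,\qquad \|u^\circ\|_\infty\le\lfloor\kappa n\rfloor^{-1/2}.$$

By Lyapunov's theorem, the distribution function of $\varepsilon_i'u^\circ/\|u^\circ\|$ converges to the standard normal one, uniformly in its argument, in $i$ and in such $u$. Moreover, $\varepsilon_i'u^\circ$ and $\varepsilon_i'(u-u^\circ)$ are independent. Thus, for every fixed $\epsilon\in(0,1)$ and all large $n$,

$$\sup_yP(|\varepsilon_i'u-y|\le\epsilon)\le C\epsilon,\tag{B.4}$$

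where $C$ does not depend on $\epsilon$.

We use the following result of Rudelson and Vershynin (2015, Corollary 1.4). Let $x$ have independent coordinates with $\sup_yP(|x_i-y|\le\epsilon)\le\theta$, and let $R$ be an orthogonal projection of rank $r$. Then $P(\|Rx\|\le\epsilon\sqrt r)\le(C\theta)^r$, with an absolute constant $C$.

Put $c_2=\sqrt{\eta c_0/2}$. For small $\epsilon$, this result, (B.2) and (B.4) give

$$P(f(u)\le c_2\epsilon n)\le2^n(C\epsilon)^{p+c_0n/2}.$$

The vectors under consideration contain a $(c_2\epsilon/8)$-net of size at most $(C/\epsilon)^p$. The union bound over the net is at most $C^n\epsilon^{c_0n/2}$, which tends to zero for a sufficiently small fixed $\epsilon$. The Lipschitz bound then gives $f(u)\ge c_2\epsilon n/2$ for all these vectors. This proves (B.1). □

## C Proof of Theorem 3.2

It suffices to treat separately the subsequences on which each rule is used.

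Suppose that $\hat j=\hat j_K$. If $q>4$, then $\rho=o(n)$, and Theorem 3.1(a) applies. Otherwise $\tau\rho\le p^2$, so that $(\rho/p)^2\le\rho/\tau\to0$. This gives $\rho=o(n)$ and $k=o(p^{q/2-1})$. Hence Theorem 3.1(b) applies.

Suppose that $\hat j=\hat j_L$. Then $q\le4$ and $(p/\tau)^2<\rho/\tau\to0$. Apply (M1) with $r=q/2$ to the independent variables $(a_\ell'e_t)^2-1$. A union bound gives

$$\max_\ell\|\mathcal E'a_\ell\|^2\le p+O_p((kp)^{2/q})=o_p(\tau).$$

By Lemma 3.1, $\max_{\ell\notin j_*}L_\ell=o_p(\tau)$. Also, with probability tending to one,

$$\min_{\ell\in j_*}L_\ell\ge\{\sqrt{\delta_{\min}}-o_p(\sqrt\tau)\}^2/16>\tau .$$

This proves the theorem. □

## D Proof of Theorem 3.3

Part (i) follows from Theorem 3.2 with $\tau=\delta/17$. For the other parts let $X=X_0$. If $\Sigma=I_p$, then $\delta_\ell$ is the squared norm of the $\ell$-th row of $\Theta$.

*The first bound in (ii).* Let $\Sigma=I_p$ and

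$$\pi=\tfrac12\min\{(kp)^{-1},\delta^{-q/2}\}.$$

Let each error be a $N(0,\sigma^2)$ variable to which, independently with probability $\pi$, a spike $\pm\sqrt\delta$ with a random sign is added. We have $\pi\delta\le1/2$ and $\pi\delta^{q/2}\le1/2$. With $\sigma^2=1-\pi\delta$, Assumption I therefore holds for $B\ge B_q$.

Let $P_0$ be the law of $Y$ when $\Theta=O$. Let $P_1$ be its law when $\Theta$ has a single nonzero entry $\pm\sqrt\delta$, with uniformly random position and sign.

Condition $P_0$ on there being exactly one error spike in the first $k$ rows, and condition $P_1$ on there being none. The two conditional laws of $Y$ coincide. The conditioning events have probabilities $kp\pi(1-\pi)^{kp-1}$ and $(1-\pi)^{kp}$, and both are at least $kp\pi/2$. Hence every method satisfies

$$P_0(\tilde j\ne\emptyset)+P_1(\tilde j=\emptyset)\ge kp\pi/2 .\tag{D.1}$$

It follows that $\mathcal R(\delta)\ge kp\pi/4$, as claimed.

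*The second bound in (ii).* If $\delta\le(kp)^{2/q}$, the first bound suffices. Otherwise $\delta\le\rho/2$ implies $\delta^2\le p\log2k$, and we use the standard second moment argument.

Take standard normal errors and $\Sigma=I_p$. Let $P_0$ correspond to $\Theta=O$. Under $P_1$, let one uniformly chosen row of $\Theta$ be uniform on $\{\pm\sqrt{\delta/p}\}^p$, and let the other rows vanish. Then

$$\chi^2(P_1,P_0)=\frac{\cosh^p(\delta/p)-1}k\le\frac{e^{\delta^2/(2p)}-1}k\le\frac{\sqrt{2k}-1}k\le\frac12 .$$

The total variation distance is thus less than $1/2$, and $\mathcal R(\delta)\ge1/4$.

*Part (iii).* Use the spiked errors with $\pi=\frac12\min\{(np)^{-1},\delta^{-q/2}\}$, and let $\Theta=O$ and $\Sigma=I_p$. Consider the event that there is exactly one spike in the whole matrix and that it lies in the first $k$ rows. Its probability is at least $kp\pi/2$, which is bounded away from zero.

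Given this event, $Y$ follows a mixture of normal models with covariance matrix $\sigma^2I_p$, $k_*=1$ and $\delta_{\min}=\delta/\sigma^2\ge\delta$. If $P_0(\tilde j\ne\emptyset)\to0$, then the probability of $\tilde j\ne\emptyset$ tends to zero under this mixture. It therefore tends to zero along some sequence of its components. □

## E Proof of Theorem 3.4

Use the errors of Appendix D with spikes $\pm H$, where

$$H=(np)^{1/q},\qquad \pi=1/(2np),\qquad \sigma^2=1-\pi H^2 .$$

Assumption I holds, and $H^2/n\to\infty$ because $q<4$. Let $\Sigma=I_p$ and $k_*=\lfloor\min(k,p)/2\rfloor$. Let $\Theta_{\ell\ell}=\sqrt\delta$ for $\ell\le k_*$, with all other entries zero.

With probability bounded away from zero there are exactly two spikes, at positions $(\ell_0,t_0)$ and $(i,t_1)$ satisfying

$$k_*<\ell_0\le k,\qquad t_0>k_*,\qquad i>k,\qquad t_1\le k_* .$$

Condition on such positions and on the signs. The matrix $W$ is formed from the last $m$ rows of $\mathcal E$ and is independent of the first $k$ rows.

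The number $1/(W^{-1})_{tt}$ is the squared distance from the $t$-th column of this $m\times p$ block to the span of its other columns. Given those columns, it is $\sigma^2$ times a chi-square variable with $N$ degrees of freedom, which is central unless $t=t_1$. Hence $\sigma^2E\,\mathrm{tr}W^{-1}\le p/(N-2)$. The normal part $g$ of either row $\ell_0$ or row $t_1$ therefore satisfies $g'W^{-1}g=O_p(1)$.

By the triangle inequality,

$$\sqrt{K_{\ell_0}}\ge H\sqrt{(W^{-1})_{t_0t_0}}-O_p(1).$$

Thus $K_{\ell_0}\ge H^2/(2n)$ with probability tending to one.

Let $R$ be the projection in $\mathbb R^m$ onto the orthogonal complement of the columns other than $t_1$. Those columns are normal, so the diagonal entry $R_{ii}$ corresponding to observation $i$ has the beta distribution with parameters $N/2$ and $(p-1)/2$. Consequently $R_{ii}=N/m+o_p(1)$, and

$$\{(W^{-1})_{t_1t_1}\}^{-1/2}\ge H\sqrt{R_{ii}}-O_p(\sqrt n)\ge cH$$

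with probability tending to one. Since $\delta=o(H^4/n)$,

$$K_{t_1}=O_p(1+\delta/H^2)=o_p(H^2/n).$$

As $t_1\in j_*$ and $\ell_0\notin j_*$, the theorem follows. □

## F Proof of Theorem 3.5

In Appendix B, independence within a row was used only to obtain (B.4) and the bound $E|\varepsilon_i'u|^q\le C$. Assumption D gives both directly, so Lemma 3.1 remains valid.

The Minkowski and Rosenthal inequalities give $E\|\mathcal E'a_\ell\|^q\le Cp^{q/2}$. Hence

$$\max_\ell\|\mathcal E'a_\ell\|^2=O_p(pk^{2/q})=o_p(\tau).$$

Part (i) now follows as in Appendix C. Taking $\tau=\delta/17$ gives the sufficiency in (ii).

For the necessity, let $X=X_0$, $\Sigma=I_p$ and

$$\pi=\tfrac12\min\{k^{-1},(p/\delta)^{q/2}\},\qquad \sigma^2=1-\pi\delta/p\ge\tfrac12 .$$

Let each error row be a $N_p(0,\sigma^2I_p)$ vector to which, independently with probability $\pi$, a spike uniform on $\{\pm\sqrt{\delta/p}\}^p$ is added. The covariance matrix is $I_p$, and the normal part bounds the densities by one. The spike part of $u'\varepsilon_i$ has $q$-th absolute moment at most $C_q\pi(\delta/p)^{q/2}\le C_q$. Thus Assumption D holds.

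Compare $\Theta=O$ with the mixture in which one uniformly chosen row of $\Theta$ is such a spike. The argument for (D.1), with $k$ rows in place of $kp$ entries, gives

$$\mathcal R_D(\delta)\ge k\pi/4=\tfrac18\min\{1,k(p/\delta)^{q/2}\}.$$

This tends to zero only if $\delta/(pk^{2/q})\to\infty$. □

## G Proof of Lemma A.1

We follow the conditioning argument of Tao and Vu (2010). Let $I=\{i:|x_i|>M\}$. Since $q>2$, we can choose a constant $M$ such that $P(i\in I)\le c_0/40$ and $\mathrm{Var}(x_i\mid i\notin I)\ge0.9$ for all $i$. By Hoeffding's inequality, $\#I\le r/10$ except with probability $e^{-cn}$.

Condition on such a set $I$, and let $\nu$ be the conditional mean of $x$. Let $\tilde R$ be the projection onto the vectors in the range of $R$ that vanish on $I$ and are orthogonal to $\nu$. Its rank is at least $0.9r-1$, and

$$x'Rx\ge(x-\nu)'\tilde R(x-\nu).$$

The right side involves only independent centered variables bounded by $2M$. Its mean is at least $0.9(0.9r-1)$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), it differs from its mean by more than $r/5$ with probability at most $2e^{-cr}$. This proves the lemma for large $n$, and enlarging $C$ covers the other values. □

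## H Proof of Lemma A.2

Put $U=x'Rx-r$. Then $|\gamma-1|\le\min(1,2|U|/r)$.

Suppose first that $q>4$. For $2\le s\le q/2$, Bai and Silverstein (2010, Lemma B.26) give $E|U|^s\le C(r^{s/2}+r)$. The case $s=2$ and the Cauchy–Schwarz inequality yield (A.1). The case $s=q/2$ yields (A.2).

Now let $q\le4$ and $r\ge c_0n$. The off-diagonal part $U_1=\sum_{i\ne j}R_{ij}x_ix_j$ satisfies $EU_1^2\le2n$. By (M1), $E|U-U_1|^{q/2}\le Cn$. These two bounds give (A.2).

For (A.1), put $y=n^{2/q}$ and $\lambda=y/n=y^{1-q/2}$, and define

$$U_2=\sum_iR_{ii}\big\{x_i^21(x_i^2\le y)-E[x_i^21(x_i^2\le y)]\big\},\qquad \psi(t)=\min(1,t^2/n)\,1(t^2>y).$$

Since $E[x_i^21(x_i^2>y)]\le C\lambda$, we have

$$|\gamma-1|\le C\Big\{\min(1,|U_1|/n)+|U_2|/n+\lambda+\sum_i\psi(x_i)\Big\}.\tag{H.1}$$

Let $s=q/(q-2)\ge2$ be the exponent conjugate to $q/2$. The variance bound for $U_1$ and Rosenthal's inequality for $U_2$ give

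$$E\min(1,|U_1|/n)^s\le2/n=2\lambda^s,$$

$$E|U_2|^s\le C\{(ny^{2-q/2})^{s/2}+ny^{s-q/2}\}\le Cy^s .$$

By Hölder's inequality, the first three terms in (H.1) contribute at most $C\lambda$ to the left side of (A.1).

For the last term, $E\psi(x_i)\le C\lambda/n$. Independence gives

$$E[(v'x)^2\psi(x_i)]=v_i^2E[x_i^2\psi(x_i)]+(1-v_i^2)E\psi(x_i)\le C\lambda(v_i^2+1/n).$$

Summing over $i$ gives $C\lambda$ again. Since $\lambda=n^{2/q-1}\le r^{2/q-1}$, (A.1) follows. □
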